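# A Short Proof of the Regret Bound for Non-Negative Passive-Aggressive Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

NN-PA-I is an online algorithm for non-negative matrix factorization, due to Blondel, Kubo and Ueda. Its regular and approximate versions satisfy the same $O(\sqrt{T})$ regret bound. However, the known routes to this bound go through either a dual problem or the theory of proximal steps. In this paper, we derive it directly from the update rules by adding two elementary inequalities. The proof treats both versions at once, gives the original constants and relies on no outside result.

## 1 Introduction

In non-negative matrix completion, some entries $r_{u,i}$ of a matrix are known and the others must be predicted. A factorization model predicts $r_{u,i}$ by $\boldsymbol{p}_u\cdot\boldsymbol{q}_i$, where $\boldsymbol{p}_u$ is a row of $P\in\mathbf{R}_+^{n\times m}$ and $\boldsymbol{q}_i$ is a column of $Q\in\mathbf{R}_+^{m\times d}$. Once one factor is fixed, learning the other from a stream of entries is an online regression problem with non-negative weights. For this problem, Blondel et al. [2014] proposed the non-negative passive-aggressive (NN-PA) algorithms. Their main theorem bounds the regret of the NN-PA-I variant after $T$ rounds, against any $\boldsymbol{w}\in\mathbf{R}_+^m$, by

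$$\frac{\|\boldsymbol{w}\|^2}{2C}+\frac{TC\rho}{2},\tag{1}$$

where $C$ is the parameter of the algorithm and $\rho$ is the largest squared norm of an input. Their proof is primal-dual.

In this paper, we give a more elementary proof. Eq. (1) is the familiar bound for projected gradient descent with constant step size $C$. The obstacle is that NN-PA-I takes steps $\eta_t$ that vary and can be arbitrarily small, so the usual distance argument weights the regret of round $t$ by $\eta_t$ rather than by $C$. However, the step falls short of $C$ only when the loss is at most $\eta_t\rho$. This observation pays for the missing weight $C-\eta_t$ in one line.

The whole proof consists of Lemma 1 and the proof of Theorem 1 below.

## 2 Regular and approximate updates

We first recall the algorithm [Blondel et al., 2014, Algorithm 1 and Section 3]. Fix $C>0$ and $\epsilon\ge0$. On round $t$, the algorithm holds $\boldsymbol{w}_t\in\mathbf{R}_+^m$ and receives an input $\boldsymbol{x}_t\in\mathbf{R}_+^m$ and a target $y_t\in\mathbf{R}_+$. We write

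$$\ell_t(\boldsymbol{w})=\max(|\boldsymbol{w}\cdot\boldsymbol{x}_t-y_t|-\epsilon,0),\qquad \ell_t^\epsilon=\ell_t(\boldsymbol{w}_t).$$

Let $s_t=1$ if $\boldsymbol{w}_t\cdot\boldsymbol{x}_t\le y_t$ and $s_t=-1$ otherwise. Both versions of NN-PA-I set

$$\boldsymbol{w}_{t+1}=\max(\boldsymbol{w}_t+\eta_ts_t\boldsymbol{x}_t,0),\tag{2}$$

with the maximum applied to each coordinate. They differ only in the step size $\eta_t$.

If $\ell_t^\epsilon=0$, the round is *passive* and $\eta_t=0$. Otherwise, define

$$\alpha_t=\min\Big(C,\frac{\ell_t^\epsilon}{\|\boldsymbol{x}_t\|^2}\Big),\qquad f_t(\theta)=\max(\boldsymbol{w}_t-\theta\boldsymbol{x}_t,0)\cdot\boldsymbol{x}_t-y_t-\epsilon,$$

with $\alpha_t=C$ if $\boldsymbol{x}_t=\mathbf{0}$. The *approximate* rule takes $\eta_t=\alpha_t$. The *regular* rule takes

$$\eta_t=\begin{cases}\alpha_t&\text{if } s_t=1\\ C&\text{if } s_t=-1\text{ and } f_t(C)\ge0\\ \text{any root of } f_t&\text{if } s_t=-1\text{ and } f_t(C)<0.\end{cases}\tag{3}$$

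The regular rule was designed to solve an optimization problem. Our proof does not use this fact. For readers who take that problem as the definition of the update, we verify the equivalence in the appendix.

## 3 Short steps have small loss

The following lemma contains all that we need to know about the step size.

**Lemma 1** *Under either rule, $0\le\eta_t\le C$. Moreover, if $\eta_t<C$, then $\ell_t^\epsilon\le\eta_t\|\boldsymbol{x}_t\|^2$.*

Proof. Both claims hold by definition, except in the last case of Eq. (3). In that case, $f_t(0)=\ell_t^\epsilon>0>f_t(C)$. Since $\boldsymbol{x}_t\ge0$, the continuous function $f_t$ is non-increasing, so it has a root and all its roots lie in $(0,C)$. Removing the maximum from $f_t$ can only lower its value, again because $\boldsymbol{x}_t\ge0$. Hence

$$0=f_t(\eta_t)\ge(\boldsymbol{w}_t-\eta_t\boldsymbol{x}_t)\cdot\boldsymbol{x}_t-y_t-\epsilon=\ell_t^\epsilon-\eta_t\|\boldsymbol{x}_t\|^2.\qquad\square$$

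## 4 Regret analysis

We state the bound for an arbitrary starting point. Theorem 1 of Blondel et al. [2014] is the case $\boldsymbol{w}_1=\mathbf{0}$. Their statement leaves this initialization implicit, and Section 5.2 shows that Eq. (1) requires it.

**Theorem 1** *Let $\boldsymbol{x}_t\in\mathbf{R}_+^m$ and $y_t\in\mathbf{R}_+$ for $t=1,\dots,T$, and let $\rho=\max_t\|\boldsymbol{x}_t\|^2$. Run regular or approximate NN-PA-I from $\boldsymbol{w}_1\in\mathbf{R}_+^m$. Then, for every $\boldsymbol{w}\in\mathbf{R}_+^m$,*

$$\sum_{t=1}^T\ell_t(\boldsymbol{w}_t)-\sum_{t=1}^T\ell_t(\boldsymbol{w})\le\frac{\|\boldsymbol{w}-\boldsymbol{w}_1\|^2}{2C}+\frac{TC\rho}{2}.\tag{4}$$

Proof. Let $e_t=\ell_t^\epsilon-\ell_t(\boldsymbol{w})$ and $D_t=\|\boldsymbol{w}_t-\boldsymbol{w}\|^2$. We claim that on every round

$$2\eta_te_t\le D_t-D_{t+1}+\eta_t^2\rho,\tag{5}$$

$$2(C-\eta_t)e_t\le(C^2-\eta_t^2)\rho.\tag{6}$$

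Adding the two gives $2Ce_t\le D_t-D_{t+1}+C^2\rho$. Summing over $t$, using $D_{T+1}\ge0$ and dividing by $2C$ then gives Eq. (4).

*Eq. (5).* On a passive round, both sides are zero. Otherwise, $\ell_t^\epsilon=s_t(y_t-\boldsymbol{w}_t\cdot\boldsymbol{x}_t)-\epsilon$ and $\ell_t(\boldsymbol{w})\ge s_t(y_t-\boldsymbol{w}\cdot\boldsymbol{x}_t)-\epsilon$, so $e_t\le s_t(\boldsymbol{w}-\boldsymbol{w}_t)\cdot\boldsymbol{x}_t$. Replacing negative coordinates by zero cannot increase the distance to $\boldsymbol{w}\ge0$. Expanding the square, we obtain

$$D_{t+1}\le\|\boldsymbol{w}_t+\eta_ts_t\boldsymbol{x}_t-\boldsymbol{w}\|^2\le D_t-2\eta_te_t+\eta_t^2\rho.$$

*Eq. (6).* If $\eta_t=C$, both sides are zero. Otherwise, $\ell_t(\boldsymbol{w})\ge0$ and Lemma 1 give

$$2e_t\le2\ell_t^\epsilon\le2\eta_t\rho\le(C+\eta_t)\rho,$$

and we multiply by $C-\eta_t>0$. □

For $\boldsymbol{w}_1=\mathbf{0}$, the choice $C=\|\boldsymbol{w}\|/\sqrt{T\rho}$ gives the $O(\sqrt{T})$ bound $\|\boldsymbol{w}\|\sqrt{T\rho}$. We also recover the guarantee for matrix factorization [Blondel et al., 2014, Corollary 1].

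**Corollary 1** *Fix $Q$ and let $\rho_q=\max_i\|\boldsymbol{q}_i\|^2$. Starting from $P^1\in\mathbf{R}_+^{n\times m}$, process any $T$ entries $(u_t,i_t)$, updating row $u_t$ by NN-PA-I with $\boldsymbol{x}_t=\boldsymbol{q}_{i_t}$ and $y_t=r_{u_t,i_t}$. Let $\boldsymbol{p}_u^t$ be row $u$ at the start of round $t$. Then, for every $P\in\mathbf{R}_+^{n\times m}$,*

$$\sum_{t=1}^T\ell_t(\boldsymbol{p}_{u_t}^t)-\sum_{t=1}^T\ell_t(\boldsymbol{p}_{u_t})\le\frac{\|P-P^1\|_F^2}{2C}+\frac{TC\rho_q}{2}.$$

*The symmetric statement holds when $P$ is fixed and $Q$ is updated.*

Proof. Apply Theorem 1 to the rounds with $u_t=u$, and sum over $u$. □

## 5 Discussion

### 5.1 Comparison with existing proofs

**Comparison with the primal-dual proof.** As described in their Section 4, Blondel et al. [2014] follow Shalev-Shwartz and Singer [2007]. They introduce an auxiliary optimization problem and show that the updates raise its dual objective. Our proof needs neither the auxiliary problem nor duality.

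**Comparison with the proximal proof.** The simplest alternative that we know specializes the analysis of proximal methods (see Section 6.2). Let

$$F_t(\boldsymbol{w})=\tfrac12\|\boldsymbol{w}-\boldsymbol{w}_t\|^2+C\ell_t(\boldsymbol{w}).$$

That argument has four stages:

1. Show that the regular rule minimizes $F_t$ over $\mathbf{R}_+^m$, and that the approximate rule minimizes $F_t$ over $\mathbf{R}^m$ and then projects.
2. Use strong convexity to show that the minimizer $\boldsymbol{v}$ satisfies $F_t(\boldsymbol{w})\ge F_t(\boldsymbol{v})+\frac12\|\boldsymbol{w}-\boldsymbol{v}\|^2$.
3. Pass from $\ell_t(\boldsymbol{v})$ back to $\ell_t(\boldsymbol{w}_t)$ by the subgradient, Cauchy-Schwarz and Young inequalities.
4. Use that projection does not increase distances, and telescope.

This is also short if the first two stages are quoted, but they contain most of the work. Our proof shares only the last stage and the subgradient inequality. It replaces the rest by Lemma 1, one expanded square and the scalar inequality in Eq. (6). In particular, it never shows that a point is optimal and never evaluates the loss after the update.

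### 5.2 Sharpness

**Constants.** Take $m=1$, $w_1=0$, $x_t=1$ and $y_t=TC+\epsilon$. Both rules give $w_t=(t-1)C$, with total loss $CT(T+1)/2$. The competitor $w=TC$ has zero loss, so Eq. (4) holds with equality.

**Initialization.** Let $\boldsymbol{w}_1\ne\mathbf{0}$, and take $T=1$, $\epsilon=0$, $\boldsymbol{x}_1=\boldsymbol{w}_1/C$, $y_1=0$ and $\boldsymbol{w}=\mathbf{0}$. The regret is $\|\boldsymbol{w}_1\|^2/C$. This equals the right-hand side of Eq. (4) and is twice the value of Eq. (1). Thus $\mathbf{0}$ is the only starting point for which Eq. (1) is always valid.

### 5.3 Inexact root finding

On a non-passive round, the conclusion of Lemma 1 says exactly that $\eta_t\in[\alpha_t,C]$. Theorem 1 therefore holds for any choice of step sizes in these intervals. In particular, a bisection for the root of $f_t$ can be started on $[\alpha_t,C]$ and stopped at any time, with no error term in the regret bound.

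## 6 Related work

### 6.1 Passive-aggressive algorithms

Eq. (5) is classical. It is the one-step inequality of projected online gradient descent [Zinkevich, 2003]. Without the projection, it underlies Lemma 1 of Crammer et al. [2006], who use it to obtain a mistake bound for PA-I. The step size $\alpha_t$ is also known as the capped Polyak step size. Orabona and D'Orazio [2025, Theorem 3] analyze it for Lipschitz losses, with a bound in which the competitor's loss is multiplied by two. Our contribution is to pair Eq. (5) with Eq. (6), and to observe that Lemma 1 makes this pair sufficient for both NN-PA-I rules.

### 6.2 Proximal methods

Guarantees for proximal updates that match those of gradient descent are well established [Kulis and Bartlett, 2010, Bertsekas, 2011, Asi and Duchi, 2019]. Stages 2 and 3 in Section 5.1 follow Campolongo and Orabona [2020, Section 5]. A recent general form of the resulting one-step inequality is given by Cesari and Colomboni [2026, Lemma 1]. Closest to our setting, Schaipp et al. [2026, Lemmas 3.2 and 4.1] use the proximal argument to show that the unconstrained step $\alpha_t$ has a per-round error term no larger than that of gradient descent with step $C$. The inequality obtained by adding Eq. (5) and Eq. (6) is thus known in essence, and we claim only its derivation.

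### 6.3 Relation to duality

The idea of comparing an aggressive step with a fixed gradient step comes from the primal-dual literature [Shalev-Shwartz and Singer, 2007, Chen and Orabona, 2023], where the comparison is between values of a dual function. Eq. (6) can be read as a primal counterpart of that comparison, and Lemma 1 as a one-sided form of complementary slackness.

## 7 Conclusion

We proved the regret bound of regular and approximate NN-PA-I by splitting $C$ into the step taken and the remainder. The first part is handled by the usual distance argument, and the second by the fact that short steps occur only at small loss. The same proof covers any starting point and any step size between $\alpha_t$ and $C$.

## Appendix: Solving the optimization problem

After its slack variable is eliminated, the NN-PA-I problem [Blondel et al., 2014, Eq. (12)] asks for the minimizer over $\mathbf{R}_+^m$ of $F_t(\boldsymbol{w})=\frac12\|\boldsymbol{w}-\boldsymbol{w}_t\|^2+C\ell_t(\boldsymbol{w})$. The following fact is due to Blondel et al. [2014, Section 3]. It is not used in the proof of Theorem 1.

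**Lemma 2** *The regular rule returns the unique minimizer of $F_t$ over $\mathbf{R}_+^m$.*

Proof. On a passive round, $F_t$ vanishes at $\boldsymbol{w}_t$ and is positive elsewhere. Otherwise, let $h(\boldsymbol{w})=s_t(y_t-\boldsymbol{w}\cdot\boldsymbol{x}_t)-\epsilon$. Then $\ell_t\ge h$, with equality wherever $h\ge0$. Since $0\le\eta_t\le C$ and $\ell_t\ge0$,

$$F_t(\boldsymbol{w})\ge\tfrac12\|\boldsymbol{w}-\boldsymbol{w}_t\|^2+\eta_th(\boldsymbol{w})=\tfrac12\|\boldsymbol{w}-\boldsymbol{w}_t-\eta_ts_t\boldsymbol{x}_t\|^2+\text{const}.$$

The unique minimizer of the right-hand side over $\mathbf{R}_+^m$ is the vector $\boldsymbol{w}_{t+1}$ of Eq. (2), so it suffices to check equality there. The value $h(\boldsymbol{w}_{t+1})$ is $\ell_t^\epsilon-\alpha_t\|\boldsymbol{x}_t\|^2$ if $s_t=1$, and $f_t(\eta_t)$ if $s_t=-1$. By Eq. (3), it is non-negative, and it is zero unless $\eta_t=C$. Hence $C\ell_t(\boldsymbol{w}_{t+1})=\eta_th(\boldsymbol{w}_{t+1})$. □
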